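# BETWEEN CORRECTABLE AND UNCORRECTABLE: SHARED SELECTION ALLOWS EVERY RATIONAL RECOVERY EXPONENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Models trained on overlapping sources can reveal a population rate even when some sources select their labels. In the cases classified so far, the outcome from one batch of models is all or nothing: with $m$ labels per source, the minimax mean squared error is $\Theta(m^{-1})$ or $\Theta(1)$, and a simple test of the source records tells which. We show that this picture fails when several biased sources apply the same selection to a reference task and a target task. The risk is always $\Theta(m^{-\alpha})$ for a rational $\alpha\in[0,1]$, and every such $\alpha$ occurs. One biased source allows only $\alpha\in\{0,1\}$, two allow $\alpha=1/3$, and with $s$ biased sources the smallest positive exponent is $2^{-\Theta(s)}$. Deciding whether a candidate model makes recovery consistent is complete for the universal theory of the reals. The number of unbiased target labels needed for the parametric rate is always zero, $\Theta(\log m)$, or $\Theta(m)$, and each case occurs. The cause is a single identity for label-dependent selection, which lets source records carry out arithmetic.

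## 1 INTRODUCTION

Models that share sources can check one another. If a few sources retained positive and negative labels at different rates, the differences between model outputs carry information about that selection, sometimes enough to remove it. Anonymous (2026) made this precise for the *population rate*, the frequency of positive labels before selection. The learner sees each model's output and its *source records*, which list its task and sources.

That paper classifies two cases: one task with several biased sources, and two tasks that share the selection of one positively biased source. Both classifications have the same form. The risk is either parametric or bounded away from zero, a linear or combinatorial test decides which, and a failing collection needs linearly many unbiased labels to catch up. When several biased sources are shared by two tasks, the paper gives a sufficient condition for the parametric rate. One might expect the full answer to be a more elaborate test with the same two outcomes. Our question is: *can a collection determine the population rate and yet reveal it only slowly, and if so, which rates are possible?*

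Table 1 shows that it can. Suppose that sources label responses for harmlessness, the reference task, and for helpfulness, the target task. Four *hub* sources each appear in three models, and at most two sources are biased. Settings A and B have helpful rates $1/2-h$ and $1/2+h$, but their expected outputs differ by only $O(h^3)$. At $h=0.01$, the rates are 49% and 51%, while all twelve expected outputs agree to about 0.01 percentage points. No choice of settings closes this gap. The helpful rate is therefore recoverable, with minimax mean squared error $\Theta(m^{-1/3})$.

**Table 1: Twelve models with risk $\Theta(m^{-1/3})$.** Each model contains one hub, and its other sources appear nowhere else. An effect is a retained rate minus the population rate. The reference and target rates are $(1/2-2h,\,1/2-h)$ in setting A and $(1/2+2h,\,1/2+h)$ in setting B.

| Hub | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
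| Sources in its reference model | 1 | 2 | 3 | 4 |
| Sources in each of its two target models | 2 | 4 | 6 | 8 |
| Reference effect in setting A | $4h$ | $8h$ | 0 | 0 |
| Reference effect in setting B | 0 | 0 | $-12h$ | $-16h$ |

The gap arises because a source's effect on one task is a nonlinear function of its effect on the other. We show that this nonlinearity can encode arbitrary polynomial equations. Our contributions are:

- **Which rates occur.** The minimax exponents are exactly the rational numbers in $[0,1]$. Each positive exponent can be produced by adding one model to a collection that fails.
- **How many biased sources it takes.** The all-or-nothing law holds for one biased source of either sign and fails for two. The slowest consistent rate has exponent $2^{-\Theta(s)}$.
- **What screening and labels cost.** Screening a candidate is $\forall\mathbb R$-complete, and its answer can depend on the bound on selection strength. The label cost of a missing model can be logarithmic as well as linear.

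## 2 PROBLEM SETUP

We use the model of Anonymous (2026, Appendix F.3). The reference task $t=1$ and target task $t=2$ have population rates $\theta_t\in I=[1/4,3/4]$. Source $a\in[A]$ shifts the log odds of both tasks by $b_a$, so its retained rate on task $t$ is $q(\theta_t,b_a)$, where

$$q(\theta,b)=\frac{\theta\exp(b)}{1-\theta+\theta\exp(b)}.\tag{1}$$

A *setting* is a parameter $\eta=(\theta_1,\theta_2,b)$ with at most $s$ nonzero shifts, all in $[-B,B]$. The learner knows $s\ge1$ and $B>0$.

The source counts $K_{ta}\sim\mathrm{Bin}(m,q(\theta_t,b_a))$ are independent. In a collection $\mathcal C$ of $L$ models, model $i$ has task $t_i$ and uses a set $\mathcal S_i$ of $J_i\ge1$ sources. Its pooled count and observation mean are

$$S_i=\sum_{a\in\mathcal S_i}K_{t_ia},\qquad \mu_i(\eta)=\frac1{J_i}\sum_{a\in\mathcal S_i}q(\theta_{t_i},b_a).\tag{2}$$

Under complete observations, written $n=\infty$, the learner sees the fitted probabilities $P_i=(S_i+1)/(J_im+2)$. Under student observations, it sees conditionally independent counts $Z_i\sim\mathrm{Bin}(n,P_i)$. Let $\mathcal R_{\mathcal C}(m,n)$ be the minimax mean squared error for $\theta_2$ over all settings. We write $\mathcal R_{\mathcal C}(m,n;k)$ when $k$ independent $\mathrm{Ber}(\theta_2)$ labels are also observed.

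Write $e_{ta}=q(\theta_t,b_a)-\theta_t$ for the effect of source $a$ on task $t$. With $u_a=\exp(b_a)-1$ and $v_t=\theta_t(1-\theta_t)$, equation (1) gives

$$e_{ta}=\frac{v_tu_a}{1+\theta_tu_a},\qquad e_{2a}=\frac{\lambda e_{1a}}{1+\gamma e_{1a}},\qquad\text{where}\quad\lambda=\frac{v_2}{v_1},\quad\gamma=\frac{\theta_2-\theta_1}{v_1}.\tag{3}$$

Here $\lambda\in[3/4,4/3]$, $|\gamma|\le8/3$, and $1+\gamma e_{1a}=(1+\theta_2u_a)/(1+\theta_1u_a)\in[1/3,3]$.

When comparing two settings, we mark the second with primes and write $\Delta_t=\theta_t-\theta_t'$ and $\Delta=\Delta_2$. Norms are maximum norms unless marked otherwise. Implicit constants may depend on $\mathcal C$, $s$, and $B$, but not on settings or sample sizes.

## 3 RATES OF CONSISTENT RECOVERY

### 3.1 Every collection has a recovery exponent

The largest change in the target rate that moves the means by at most $\varepsilon$ is

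$$\omega(\varepsilon)=\max\{|\Delta|:\|\mu-\mu'\|\le\varepsilon\}.\tag{4}$$

Call two settings *confounded* if $\mu=\mu'$ and $\Delta\ne0$.

**Theorem 1 (The recovery exponent).** *For every $\mathcal C$, $s$, and $B$, there is a rational $\alpha=\alpha(\mathcal C)\in[0,1]$ such that $\omega(\varepsilon)\asymp\varepsilon^\alpha$ on $(0,1]$ and*

$$\mathcal R_{\mathcal C}(m,n)\asymp(m^{-1}+n^{-1})^{\alpha}\tag{5}$$

*for all $m\ge m_0$ and $1\le n\le\infty$. The exponent is zero exactly when two settings are confounded.*

The proof follows the classical passage from a modulus of continuity to minimax risk (Donoho & Liu, 1991). The exponent is rational because $\omega$ is semialgebraic. For the lower bound, we translate the source counts by an integer vector that no model can detect (Appendix A). This argument does not say which exponents are attained, and every classification in Anonymous (2026) has exponent $0$ or $1$.

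### 3.2 One additional model can produce any exponent

**Theorem 2 (Every rational exponent occurs).** *Fix $B>0$ and a rational $\alpha\in(0,1]$. There are an integer $s$, a collection $O$, and one model $G$, trained on data already used by $O$, such that*

$$\mathcal R_O(m,n)\asymp\mathcal R_G(m,n)\asymp1,\qquad\mathcal R_{O\cup G}(m,n)\asymp(m^{-1}+n^{-1})^\alpha$$

*for $m\ge m_0$. All models can be chosen to use exactly four sources.*

The construction has three parts. The first controls where the bias lies. A source that is biased in both settings has two free shifts and can evade a constraint linking the tasks. We build a group of models on which two settings with different target rates can agree only if one of them spends all $s$ of its nonzero shifts inside the group. Every other source is then unbiased in that setting.

The second part performs arithmetic on the effects in the other setting. Put $X_a=\gamma e_{1a}$ and $f(X)=X/(1+X)$. By (3), reference models impose linear equations on the $X_a$, and target models impose linear equations on the $f(X_a)$. The identity

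$$f(X)+f(-X)=2f(-X^2)\tag{6}$$

turns these into a squaring operation, and sums and squares give products.

The third part excludes $\theta_1\approx\theta_2$, where $\gamma$ vanishes and the arithmetic degenerates. One additional polynomial equation suffices. For $\alpha=p/d$, we then let $O$ enforce $|\Delta|\asymp|z|^p$ for a free variable $z$, and let $G$ report $z^d$. Appendices B and C.1 give the details.

### 3.3 The slowest rate with $s$ biased sources

For fixed $B$, let $\alpha_{\min}(s)$ be the infimum of the positive exponents over all collections, with no bound on the numbers of sources and models.

**Theorem 3 (Dependence on the number of biased sources).** *For every $B>0$:*

*(a) If $s=1$, every collection has exponent $0$ or $1$.*

*(b) If $s=2$, the collection in Table 1 has exponent $1/3$.*

*(c) For a constant $c_B$ depending only on $B$,*

$$24^{-12s-22}\le\alpha_{\min}(s)\le c_B\,2^{-s/8}.$$

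Part (a) extends the known dichotomy to a bias of either sign and to arbitrary records, without any assumption on reference coverage. Part (b) shows that this is the limit of the dichotomy. By part (c), the sample size needed for root mean squared error $\delta$ can grow as a power of $1/\delta$ whose degree is exponential in $s$. No consistent collection is worse than this. Appendix C.2 proves part (c), and Appendix D proves the other two.

## 4 SCREENING A CANDIDATE

The known recovery tests involve only the source records and $s$. No test of that form extends to the present family.

**Corollary 1 (Selection strength matters).** *For every $B>0$, some collection and some $s$ give exponent $0$ under the bound $B$ and exponent $1$ under every sufficiently small positive bound.*

Once $B$ is given, Theorem 1 supplies an exact test, but it is hard to evaluate. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of polynomial systems. It contains NP, and $\forall\mathbb R$ consists of the complements of its problems.

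**Theorem 4 (Complexity of screening).** *Fix $B>0$ with $\exp(B)$ rational. Given the source records and $s$, deciding whether $\theta_2$ is consistently recoverable is $\forall\mathbb R$-complete. It remains hard for collections $O\cup G$ where $G$ is one model, $\alpha(O)=0$, and $\alpha(O\cup G)\in\{0,1\}$. For each fixed $s$, the problem is solvable in polynomial time.*

With one task, failure always has a short certificate: at most $2s$ columns of the mixture matrix whose span contains the all-ones vector (Anonymous, 2026, Theorem 1). With a reference task, short and efficiently checkable certificates of failure cannot exist in general unless $\mathrm{NP}=\exists\mathbb R$. Both results are proved in Appendix C.3.

## 5 UNBIASED LABELS

Call a label budget $k(m)$ *sufficient* if $\mathcal R_{\mathcal C}(m,\infty;k(m))=O(m^{-1})$. The *label price* is $\Theta(g(m))$ if some budget of order $g(m)$ is sufficient and every sufficient budget is $\Omega(g(m))$. A collection is *locally stable* if, for some $\delta>0$, all pairs with $|\Delta|\le\delta$ satisfy $|\Delta|\lesssim\|\mu-\mu'\|$.

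**Theorem 5 (Three label prices).** *If $\alpha>0$, then $\mathcal R_{\mathcal C}(m,\infty;k)\asymp(m^\alpha+k)^{-1}$, uniformly over $m\ge m_0$ and $k\ge0$. For every collection, the label price is*

$$\begin{cases}0,&\alpha=1,\\ \Theta(\log m),&\alpha=0\text{ and the collection is locally stable},\\ \Theta(m),&\text{otherwise}.\end{cases}$$

*All three cases occur for every $B>0$.*

With one task, confounded settings can be shrunk toward each other, which forces the linear price (Anonymous, 2026, Theorem 4). With shared selection, all confounded pairs may have well-separated target rates. Labels then only need to locate the rate roughly, and the models supply the precision. A collection that is inconsistent on its own can thus be exponentially cheaper to repair than the consistent collection in Table 1. Appendix E gives the proof.

## 6 RELATED WORK

The closest work is Anonymous (2026), from which we take the model and the questions about acquisition and labels. Its single-task condition builds on sparse-error separation (Fawzi et al., 2014). Its Proposition F.3 gives the parametric rate when the reference models identify all source effects through a linear condition. It also finds a slow rate in the number of retrained batches, driven by variances. Our slow rates concern the per-source sample size in a single batch and arise in the means.

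Slow rates are familiar in singular statistical models. They appear under singular Fisher information (Rotnitzky et al., 2000) and in finite mixtures (Heinrich & Kahn, 2018), where they can depend on the solvability of polynomial systems (Ho & Nguyen, 2019). Yang & Wu (2026) relate minimax risk near nonidentification to identification orders. Theorem 1 belongs to this tradition and uses standard tools. The new point is that every rational exponent arises from one fixed selection rule, by changing only which sources each model uses. The lower bound in Theorem 3(c) applies the effective Łojasiewicz inequality of Basu & Mohammad-Nezhad (2022). The upper bound realizes the usual repeated-squaring example (Solernó, 1991) in source records.

Encoding polynomial systems in combinatorial data goes back to Mnëv (1988). Abrahamsen et al. (2018) show that addition and inversion suffice for $\exists\mathbb R$-hardness, and (6) is a form of that idea. Geiger & Meek (1999) decide identifiability by quantifier elimination. Hardness for $\forall\mathbb R$ is known for numerical identifiability in linear causal models (Dörfler et al., 2024) and for parameterized hidden Markov models (Zubia & Jansen, 2026). As in the former work, we multiply equations by a variable to accommodate a trivial solution. Our instances have only zero–one data and unknown bias locations, and the reduction preserves approximate solutions.

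## 7 DISCUSSION AND CONCLUSION

When several biased sources share their selection across tasks, knowing that a candidate enables recovery says little about the accuracy it buys. A consistent collection is worth about $m^\alpha$ unbiased labels, and $\alpha$ can be any rational number in $(0,1]$. Linear sufficient conditions therefore remain valuable: they certify the parametric rate, which an exact test of consistency does not.

Our results concern worst-case risk, and the collections are built for the purpose. They do not show that slow rates are common in practice. The constructions use selection in both directions, so the exponents for several positively biased sources remain open. We also do not determine the full list of exponents for $s=2$ or the best constants in Theorem 3(c).

## GUIDE TO THE APPENDIX

Appendix A proves Theorem 1. Appendix B constructs collections from polynomials, and Appendix C uses them for Theorems 2, 3(c), and 4 and Corollary 1. Appendix D treats one and two biased sources. Appendix E proves Theorem 5.

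**Standard facts.** On $I\times[-B,B]$, the function $q$ stays in a compact subinterval of $(0,1)$, and both partial derivatives lie between positive constants. Also $\partial_bq\le1/4$.

In the coordinates $(\theta_1,\theta_2,u)$, the settings form a compact semialgebraic set on which $\mu$ is a continuous rational map. By the Tarski–Seidenberg theorem, functions defined from these by maxima and minima, such as $\omega$, are semialgebraic. As $\varepsilon\downarrow0$, a semialgebraic function of $\varepsilon$ is either eventually zero or asymptotic to $c\varepsilon^\alpha$ with $c\neq0$ and $\alpha\in\mathbb Q$ (Bochnak et al., 1998; van den Dries & Miller, 1996).

## A FROM OBSERVATION MEANS TO RISK

Put $r=\min\{m,n\}$, so that $r^{-1}\asymp m^{-1}+n^{-1}$.

### A.1 A two-point bound

**Lemma A.1.** *There are $c>0$ and $m_0$ such that, for $m\ge m_0$, every pair with $\|\mu-\mu'\|\le r^{-1/2}$ gives*

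$$\mathcal R_{\mathcal C}(m,n;k)\ge c\,\Delta^2\exp(-6k\Delta^2).$$

*Proof.* The *overlap* of two laws is one minus their total variation distance. It cannot decrease under a common random map, and the overlap of two product laws is at least the product of the overlaps. The risk is at least $\Delta^2/8$ times the overlap, and the overlap is at least $\frac12\exp(-\mathrm{KL})$ (Tsybakov, 2009, Chapter 2). Since $\mathrm{kl}(p,p')\le(p-p')^2/[p'(1-p')]$, the labels have overlap at least $\frac12\exp(-6k\Delta^2)$. It remains to bound the overlap of the model observations below.

We use the Stirling bound $\Pr\{\mathrm{Bin}(N,p)=j\}\ge(2N)^{-1/2}\exp[-N\,\mathrm{kl}(j/N,p)]$. For $p$ in a fixed compact subinterval of $(0,1)$, it gives

$$\Pr\{\mathrm{Bin}(N,p)=j\}\gtrsim N^{-1/2}\quad\text{when }0\le j\le N\text{ and }|j-Np|=O(\sqrt N).\tag{A.1}$$

Suppose first that $n\ge m$. Write $S=MK$, where $M$ is a zero–one matrix and $K\in\mathbb Z^{2A}$ has mean $m\mathbf q$ or $m\mathbf q'$. Since $\|M(\mathbf q'-\mathbf q)\|\lesssim m^{-1/2}$, the vector $m(\mathbf q'-\mathbf q)$ is within $O(\sqrt m)$ of $\ker M$. This kernel is spanned by integer vectors, so some integer $z\in\ker M$ satisfies $\|m(\mathbf q'-\mathbf q)-z\|=O(\sqrt m)$.

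There are $\gtrsim m^A$ integer vectors $y$ with $\|y-m\mathbf q'\|\le\sqrt m$. For large $m$, (A.1) gives $\Pr_{\eta'}(K=y)\gtrsim m^{-A}$ and $\Pr_\eta(K+z=y)\gtrsim m^{-A}$ for each of them. Thus $K+z$ under $\eta$ and $K$ under $\eta'$ have overlap $\gtrsim1$. Since $M(K+z)=MK$, the same holds for $S$, and hence for the students.

Now suppose that $n<m$. By Chebyshev's inequality, in each setting the fitted probabilities are all within $O(m^{-1/2})$ of that setting's means with probability at least $1/2$. For large $m$, they then lie in a fixed compact subinterval of $(0,1)$ and within $O(n^{-1/2})$ of $\mu$. By (A.1), both laws of $Z$ give mass $\gtrsim n^{-L/2}$ to each $y\in\{0,\dots,n\}^L$ with $\|y-n\mu\|\le\sqrt n$. There are $\gtrsim n^{L/2}$ such points. □

### A.2 Proof of Theorem 1

The function $\omega$ is semialgebraic, nondecreasing, and bounded. Unbiased settings show that $\omega(\varepsilon)\ge\min\{\varepsilon,1/2\}$. Hence $\omega(\varepsilon)\asymp\varepsilon^\alpha$ on $(0,1]$ for a rational $\alpha\in[0,1]$, and the upper bound extends to all $\varepsilon>0$. Compactness gives $\omega(\varepsilon)\downarrow\omega(0)$, so $\alpha=0$ exactly when two settings are confounded.

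Let $V=P$ under complete observations and $V=Z/n$ otherwise. Then $\mathbb E\|V-\mu\|^2\lesssim r^{-1}$. A setting $\widehat\eta$ minimizing $\|V-\mu(\widehat\eta)\|$ satisfies $|\widehat\theta_2-\theta_2|\le\omega(2\|V-\mu\|)$. Jensen's inequality bounds its risk by $O(r^{-\alpha})$. For the lower bound, apply Lemma A.1 with $k=0$ to a pair attaining $\omega(r^{-1/2})$. □

## B COLLECTIONS THAT EVALUATE POLYNOMIALS

### B.1 Programs

A *program* has variables $X_0,\dots,X_{N-1}$. The first few are its inputs $\xi=(\xi_0,\xi_1,\dots)$. Each later variable is defined from earlier ones by a gate:

- A *sum gate* sets $X_j=-\sum_{i\in U}X_i$, where $U$ contains one or two indices.
- A *square gate* sets $X_j=-X_i^2$.

Some variables are declared outputs, and their values form a polynomial map $\Phi(\xi)$. The gates allow negation, copying, addition, and squaring, and hence give $2xy=(x+y)^2-x^2-y^2$. Every rational polynomial without constant term can therefore be computed up to a nonzero integer factor.

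Let $\tau\le1/2$ be the reciprocal of a positive integer. We always take the first output to be

$$\Phi_1(\xi)=2\tau^{-1}\xi_1(\xi_0-\tau).\tag{B.1}$$

To compute it, form $2\xi_0\xi_1$ as above, add up $\tau^{-1}$ copies, and subtract $2\xi_1$. When $0\le\xi_1\le\xi_0=\tau$, all variables used in this computation have magnitude at most $2\tau$.

### B.2 Source records

Given a program and any $s\ge8N+2$, take the following disjoint sets of sources, with the stated models.

1. A set $\mathcal A$ of $2s+1$ sources, each with a single-source reference model.
2. A set $\mathcal F$ of $\lceil s/2\rceil+1$ sources, each with a single-source target model.
3. Sets $\mathcal D_+$ and $\mathcal D_-$ of sizes $\lceil s/2\rceil$ and $\lfloor s/2\rfloor$, with union $\mathcal D$. Each pair $\{a,c\}$ with $a\in\mathcal D_+$ and $c\in\mathcal D_-$ has a reference model and a target model.
4. One source $j$ for each variable $X_j$, and three helper sources $j_1,j_2,j_3$ for each square gate. Their models are listed in Table B.1.

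**Table B.1: Models on the program sources.**

| Program element | Reference models | Target models |
|---|---|---|
| Input $X_1=\xi_1$ | none | $\{1\}$ |
| $X_j=-\sum_{i\in U}X_i$ | $U\cup\{j\}$ | none |
| $X_j=-X_i^2$ | $\{i,j_1\}$ | $\{j,j_2\}$, $\{j,j_3\}$, $\{i,j_1,j_2,j_3\}$ |
| Output $X_j$ | $\{j\}$ | none |

### B.3 The simulation lemma

**Lemma B.1.** *The collection above has the following properties.*

*(a) There is a constant $\Gamma$ such that, whenever $\varepsilon>0$, $\|\mu-\mu'\|\le\varepsilon$, and $|\Delta|>\Gamma\varepsilon$, some input $\xi$ satisfies*

$$\|\xi\|\le B,\qquad|\xi_0|\ge\tau/2,\qquad|\xi_1|\asymp|\Delta|,\qquad\|\Phi(\xi)\|\lesssim\varepsilon.$$

*(b) There is $\rho_B\in(0,1/4]$, depending only on $B$, with the following property. If $\xi_1>0$ and all variables have magnitude at most $\rho_B$ on input $\xi$, then some pair of settings has $|\Delta|=\xi_1/(1+\xi_1)$ and $\|\mu-\mu'\|\le\|\Phi(\xi)\|$.*

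*Proof of (a).* Let $T,T'$ be the supports of $b,b'$. The constants in the error terms below do not depend on $\Gamma$, which we take sufficiently large.

*The reference rates agree.* Some source in $\mathcal A$ lies outside $T\cup T'$, so $|\theta_1-\theta_1'|\le\varepsilon$. Move both reference rates by at most $2\varepsilon$ to a common value in $I\setminus\{\theta_2,\theta_2'\}$. The means still differ by $O(\varepsilon)$, and now $\gamma,\gamma'\ne0$.

*One support equals $\mathcal D$.* Every source in $\mathcal F$ belongs to $T\cup T'$, since otherwise its model gives $|\Delta|\le\varepsilon$.

Next, each pair $\{a,c\}$ in item 3 is contained in $T$ or in $T'$. If it is not, its shifts are $0,\beta$ in the first setting and $0,\beta'$ in the second, in some order. Its reference model gives $q(\theta_1,\beta)-q(\theta_1,\beta')=O(\varepsilon)$, so $\beta-\beta'=O(\varepsilon)$. Its target model then gives

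$$\Delta+[q(\theta_2,\beta)-q(\theta_2',\beta)]=O(\varepsilon).$$

The two terms have the same sign, which contradicts $|\Delta|>\Gamma\varepsilon$. In particular, $\mathcal D\subseteq T\cup T'$.

Suppose that $a\in\mathcal D\setminus T$ and $\bar a\in\mathcal D\setminus T'$. These sources lie on the same side of $\mathcal D$, because $\{a,\bar a\}$ is contained in neither support. For every $c$ on the other side, $\{a,c\}\subseteq T'$ and $\{\bar a,c\}\subseteq T$. Hence

$$|T|+|T'|=|T\cup T'|+|T\cap T'|\ge s+(\lceil s/2\rceil+1)+\lfloor s/2\rfloor>2s,$$

which is impossible. So one support contains $\mathcal D$. Exchanging the settings if needed, we have $T'=\mathcal D$, and $b'$ vanishes on all sources in item 4.

*The gates hold approximately.* For a source $a$ in item 4, the retained rates of the two settings differ by $e_{1a}$ on the reference task and by $\Delta+e_{2a}$ on the target task. Put $X_a=\gamma e_{1a}$ and $\zeta=|\gamma|\varepsilon$. By (3), $1+X_a\in[1/3,3]$ and $f(X_a)=\gamma e_{2a}/\lambda$.

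The model of a sum gate gives $X_j+\sum_{i\in U}X_i=O(\zeta)$. For a square gate, the reference model gives $X_i+X_{j_1}=O(\zeta)$. Multiply each of its three target equations by the source count, and subtract the first two from the third. The terms in $\Delta$, $j_2$, and $j_3$ cancel, leaving

$$f(X_i)+f(X_{j_1})-2f(X_j)=O(\zeta).$$

Since $f(X)=1-(1+X)^{-1}$, clearing denominators gives

$$2(1+X_i)(1+X_{j_1})=(2+X_i+X_{j_1})(1+X_j)+O(\zeta).$$

Thus $X_j=-X_i^2+O(\zeta)$.

Let $\xi$ collect the values $X_j$ at the input sources. Then $\|\xi\|\le(8/3)(B/4)\le B$. Gates are Lipschitz on bounded sets, so by induction each $X_j$ is within $O(\zeta)$ of its value in the program run on $\xi$. The output models therefore give $\|\Phi(\xi)\|=O(\zeta)=O(\varepsilon)$.

*The scale does not degenerate.* The target model $\{1\}$ gives $e_{2,1}=-\Delta+O(\varepsilon)$. By (3), $|e_{1,1}|\asymp|\Delta|$, so $|\xi_1|\asymp|\gamma\Delta|$. Since $\Phi_1(\xi)=O(|\gamma|\varepsilon)$, we obtain $|\xi_0-\tau|=O(\varepsilon/|\Delta|)\le\tau/2$ for large $\Gamma$. Hence $|\gamma|\ge|\xi_0|\ge\tau/2$, and $|\xi_1|\asymp|\Delta|$. □

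*Proof of (b).* Let $X_j$ be the values on input $\xi$, and put $h=f(\xi_1)$. Set

$$\theta_1=\theta_1'=1/4,\qquad\theta_2=1/2,\qquad\theta_2'=1/2+h.$$

Then $\lambda=\gamma=4/3$. In the first setting, a source with reference effect $3X/4$ therefore has target effect $f(X)$.

We specify each shift through its effect on one task. In the first setting, give source $j$ the reference effect $3X_j/4$. For a gate $X_j=-X_i^2$, give $j_1$ the reference effect $-3X_i/4$, and give $j_2,j_3$ the target effect $2h-f(X_j)$. Give each source in $\mathcal F$ the target effect $h$. Leave all others unbiased. This uses at most $4N+\lceil s/2\rceil+1\le s$ nonzero shifts.

In the second setting, only $\mathcal D$ is biased. Give the sources in $\mathcal D_\pm$ the reference effects $\pm x$, where

$$x^2=\frac{h}{\lambda'\gamma'+h\gamma'^2}\le h.$$

The inequality uses $\lambda'\ge3/4$ and $\gamma'\ge4/3$. All effects tend to zero with $\rho_B$, uniformly over programs. Both settings are therefore admissible for a small $\rho_B$ depending only on $B$.

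For a pair in item 3, both reference means are $1/4$. The target mean is $1/2$ in the first setting, and by (3) it is $1/2+h-\lambda'\gamma'x^2/(1-\gamma'^2x^2)=1/2$ in the second. The target model $\{i,j_1,j_2,j_3\}$ has mean $1/2+h$ in both settings by (6). All other non-output models agree by direct substitution. The means of the output models differ by $3\Phi(\xi)/4$. □

### B.4 Equal source counts

Two collections whose records have the same row space for each task have mean differences $\|\mu-\mu'\|$ within constant factors of each other. They therefore have the same exponent.

Replace the single-source models on $\mathcal A$ and on $\mathcal F$ by models on all four-element subsets of each set. Each set has at least five elements, so the row spaces are unchanged. Then pad every other reference model with sources from $\mathcal A$, and every other target model with sources from $\mathcal F$, until it uses four sources. This also preserves the row spaces.

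## C PRESCRIBED EXPONENTS AND SCREENING

From now on, $\tau\le\rho_B/2$ is fixed and depends only on $B$.

### C.1 Proof of Theorem 2

Write $\alpha=p/d$ with integers $1\le p\le d$. Take a program with outputs (B.1) and nonzero multiples of

$$\xi_1-\xi_2^p\qquad\text{and}\qquad\xi_2^d.$$

Compute these two from $\xi_1,\xi_2$ alone, and let the final gate be a negation. Let $G$ be the model of the last output, and let $O$ contain all other models. The reference data used by $G$ already occur in the model of the final gate.

Consider $O\cup G$ and a pair with $\|\mu-\mu'\|\le\varepsilon\le1$. By Lemma B.1(a), either $|\Delta|\le\Gamma\varepsilon$, or $|\xi_2|\lesssim\varepsilon^{1/d}$ and

$$|\Delta|\asymp|\xi_1|\lesssim|\xi_2|^p+\varepsilon\lesssim\varepsilon^{p/d}.$$

Conversely, Lemma B.1(b) applies to $\xi=(\tau,z^p,z)$ for all small $z>0$. It gives pairs with $|\Delta|\asymp z^p$ and $\|\mu-\mu'\|\lesssim z^d$. Hence $\omega(\varepsilon)\asymp\varepsilon^{p/d}$.

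The same pairs are confounded for $O$. The reference model $G$ alone does not depend on $\theta_2$. Theorem 1 gives the three risks, and Appendix B.4 equalizes the source counts. □

### C.2 Proof of Theorem 3(c)

*Upper bound.* Use the outputs (B.1) and $-\xi_1^{2^\ell}$, the second computed by $\ell$ square gates. Lemma B.1(a), and Lemma B.1(b) with $\xi=(\tau,z)$, give exponent $2^{-\ell}$ as above. The program has $N_0+\ell$ variables, where $N_0$ depends only on $B$. For large $s$, take $\ell=\lfloor(s-2)/8\rfloor-N_0$. Enlarging $c_B$ covers the remaining $s$.

*Lower bound.* We use the following case of Basu & Mohammad-Nezhad (2022, Theorem 1). Let $\mathcal X\subset\mathbb R^d$ be compact and defined by equations and inequalities of degree at most $D$, where $D\ge2$. Let $F,H$ be polynomials of degree at most $D$ such that $H$ vanishes wherever $F$ does on $\mathcal X$. Then $|H|^E\le c|F|$ on $\mathcal X$, for some $c$ and some $E\le(8D)^{2(d+7)}$.

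Fix sets $T,T'$ of at most $s$ sources. Describe a pair of settings supported on them by the four population rates and, for each potentially biased source in each setting, by $u_a$ and its two retained rates $q_{ta}$. These $d\le6s+4$ variables satisfy interval constraints and the cubic equations

$$q_{ta}(1+\theta_tu_a)=\theta_t(1+u_a).\tag{C.1}$$

The means are linear in these variables. If $\alpha>0$, the cited result applies with $F=\|\mu-\mu'\|_2^2$, $H=\Delta$, and $D=3$. There are finitely many choices of $T,T'$, so $\alpha\ge24^{-2(6s+11)}$. □

### C.3 Proofs of Corollary 1 and Theorem 4

*Proof of Corollary 1.* Use the program whose only output is (B.1). Under the bound $B$, Lemma B.1(b) with $\xi=(\tau,\tau)$ gives a confounded pair. Under a bound $B'<\tau/2$, the conclusion of Lemma B.1(a) is impossible. Hence $\omega(\varepsilon)\le\Gamma\varepsilon$. □

*Proof of Theorem 4.* By Theorem 1, recovery fails exactly when a confounded pair exists. This is an existential sentence of polynomial size. It uses (C.1), and it encodes sparsity by variables $\chi_a$ with $\chi_a^2=\chi_a$, $(1-\chi_a)u_a=0$, and $\sum_a\chi_a\le s$. Thus recoverability is in $\forall\mathbb R$.

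For fixed $s$, enumerate the $O(A^{2s})$ pairs of supports instead. Each gives a sentence of bounded degree in at most $6s+4$ variables. Such sentences are decidable in polynomial time (Renegar, 1992).

For hardness, we reduce from ETR-INV, which is $\exists\mathbb R$-complete (Abrahamsen et al., 2018, Theorem 7 of the arXiv version). It asks whether equations of the forms $z_i=1$, $z_i+z_j=z_l$, and $z_iz_j=1$ have a common solution with all $z_i\in[1/2,2]$.

Given an instance, take inputs $\xi_0,\xi_1$ and two inputs $z_i,w_i$ per variable. Let $\mathcal Q$ contain, for each equation, the corresponding polynomial among

$$z_i-\xi_0,\qquad z_i+z_j-z_l,\qquad2z_iz_j-2\xi_0^2,$$

and, for each variable, the polynomial $2(2z_i-\xi_0)(2\xi_0-z_i)-w_i^2$. The instance is solvable exactly when $\mathcal Q$ has a common zero with $\xi_0=\tau$. The solution is then $z/\tau$, and $|z_i|,|w_i|\le2\tau$.

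Use the outputs (B.1) and $\Phi_2=\sum_{Q\in\mathcal Q}2\xi_1Q^2$, computing each summand before adding. Let $G$ be the model of $\Phi_2$, and let $O$ contain the rest. With $s=8N+2$, the records can be written in polynomial time.

Each summand uses a bounded number of gates. On inputs of magnitude at most $2\tau$, its variables are bounded by an absolute constant times $\tau$. Decrease $\tau$, depending only on $B$, to make this bound at most $\rho_B$. The partial sums of $\Phi_2$ tend to zero with $\xi_1$. Lemma B.1(b) therefore applies whenever $\xi_0=\tau$, all $|z_i|,|w_i|\le2\tau$, and $\xi_1>0$ is small.

Applied without the output $\Phi_2$, this shows that $\alpha(O)=0$. If the instance is solvable, a common zero of $\mathcal Q$ also gives $\alpha(O\cup G)=0$.

If the instance is not solvable, then $|\xi_0-\tau|+\sum_QQ^2$ has a positive minimum on the cube $\|\xi\|\le B$. On that cube, $|\xi_1|\lesssim\|\Phi(\xi)\|$. Lemma B.1(a) gives $\omega(\varepsilon)\lesssim\varepsilon$, so $\alpha(O\cup G)=1$. □

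## D ONE AND TWO BIASED SOURCES

### D.1 Proof of Theorem 3(a)

Assume that $\alpha>0$. Then a target model exists, no pair is confounded, and $\omega(\varepsilon)\to0$. Fix sources $a,c$, possibly equal. Consider pairs in which only $a$ may be biased in the first setting and only $c$ in the second. Write $b,b'$ for their shifts and $e_t,e_t'$ for their effects. It suffices to prove that $\|\mu-\mu'\|\le\varepsilon$ implies $\Delta=O(\varepsilon)$ for small $\varepsilon$.

Put $z_t=(\Delta_t,e_t,e_t')$. A task-$t$ model that gives weights $w,w'$ to $a,c$ has mean difference

$$\Delta_t+we_t-w'e_t'.\tag{D.1}$$

Let $N_t\subseteq\mathbb R^3$ be the common kernel of these linear forms, and let $\Lambda_t$ be its projection onto the last two coordinates. Then $\operatorname{dist}(z_t,N_t)=O(\varepsilon)$. If task $t$ has a model, the projection is injective on $N_t$. If $\Lambda_t=\mathbb R^2$, task $t$ has at most one distinct form (D.1).

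If the first coordinate vanishes on $N_2$, we are done. If $\Lambda_1=\{0\}$, then $b,b'=O(\varepsilon)$, and (D.1) again gives $\Delta=O(\varepsilon)$. Excluding these possibilities leaves four cases.

*Case 1: $\Lambda_1=\mathbb R^2$.* Take $\theta_1=\theta_2=1/2$ and a small $z_2\in N_2$ with $\Delta_2\ne0$. This determines $\theta_2'$ and small shifts $b,b'$. At most one reference equation remains, and the intermediate value theorem solves it for $\theta_1'$. The pair is confounded, so this case cannot occur.

*Case 2: $\Lambda_1$ and $\Lambda_2$ are distinct lines.* Since $N_2$ is a line on which the first coordinate does not vanish, $\|z_2\|\lesssim|\Delta|+\varepsilon\to0$. Hence $b,b'\to0$, and (D.1) gives $\Delta_1\to0$. By (3),

$$(e_2,e_2')=\lambda(e_1,e_1')+o(\|(e_1,e_1')\|).$$

So $(e_1,e_1')$ is within $O(\varepsilon)+o(\|(e_1,e_1')\|)$ of two distinct lines through the origin. It is therefore $O(\varepsilon)$, and so are $e_2$, $e_2'$, and $\Delta$.

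*Case 3: $\Lambda_1$ and $\Lambda_2$ are the same line.* We construct a confounded pair. If the line is an axis, say $e'=0$, take $\theta_1=\theta_2=1/2$, $b'=0$, and a small $b\ne0$. Then choose each $\theta_t'$ so that $z_t\in N_t$.

Otherwise, $N_t$ is spanned by $(\rho_t,1,\kappa)$ with $\kappa\ne0$ and $\rho_2\ne0$. Fix a small $b\ne0$. For $\theta_1=\theta_2=\theta\in[2/5,3/5]$, let $e$ be the common effect and put $\theta_t'=\theta-\rho_te$. Let $u_t'$ be the small value of $u$ that produces effect $\kappa e$ at rate $\theta_t'$. By (3), $\kappa/u_t'=v_t'/e-\kappa\theta_t'$, so

$$\frac\kappa{u_1'}-\frac\kappa{u_2'}=(\rho_2-\rho_1)\,[1-2\theta+(\rho_1+\rho_2-\kappa)e].$$

For small $b$, the bracket changes sign on $[2/5,3/5]$. At a zero, a single shift $b'$ serves both tasks, and $\Delta=\rho_2e\ne0$. This case cannot occur either.

*Case 4: $\Lambda_1$ is a line and $\Lambda_2=\mathbb R^2$.* All target models have the same weights $(w,w')\ne(0,0)$. Take $\theta_1=2/5$ and any small nonzero $z_1\in N_1$. This determines $\theta_1'$ and small values $(u,u')\ne(0,0)$. For each $\theta_2=\theta$ near $1/2$, the one target equation can be solved for $\theta_2'$. No pair is confounded, so the solution is $\theta_2'=\theta$. Thus $wu/(1+\theta u)=w'u'/(1+\theta u')$ on an interval, which gives

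$$wu=w'u',\qquad(w-w')uu'=0.$$

If $\Lambda_1$ is an axis, say $e=0$, then $u=0$ and $w'=0$. For an arbitrary pair, the reference models now give $b=O(\varepsilon)$, and the target equation gives $\Delta=-we_2+O(\varepsilon)=O(\varepsilon)$.

Otherwise $uu'\ne0$, so $w=w'>0$, and $u=u'$ for every small nonzero $z_1\in N_1$. The ratio $e_1'/e_1$ is constant on $N_1\setminus\{0\}$, and by (3) it tends to $1$ as $z_1\to0$. Hence $e_1'=e_1$. For small $u$, the function $\theta(1-\theta)/(1+\theta u)$ is strictly increasing near $2/5$, so $\theta_1'=\theta_1$. Thus $N_1$ is spanned by $(0,1,1)$.

An arbitrary pair then has $\Delta_1=O(\varepsilon)$ and $e_1-e_1'=O(\varepsilon)$, so $b-b'=O(\varepsilon)$. The target mean $(1-w)\theta_2+wq(\theta_2,b)$ has derivative in $\theta_2$ bounded below by a positive constant. Hence $\Delta=O(\varepsilon)$. □

### D.2 Proof of Theorem 3(b)

The two settings in Table 1 are admissible for small $h$, and their reference means agree exactly. In each of them, $\lambda=1+O(h^2)$ and $\gamma=O(h)$. By (3), each target effect equals the corresponding reference effect up to $O(h^3)$. The target means therefore differ by $O(h^3)$, while $|\Delta|=2h$. Hence $\omega(\varepsilon)\gtrsim\varepsilon^{1/3}$.

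For the reverse bound, suppose that $\|\mu-\mu'\|\le\varepsilon$ and $|\Delta|>\Gamma\varepsilon$ for a large constant $\Gamma$. Each of the eight target models must meet the union of the supports $T,T'$, which has at most four elements. A hub lies in two target models, and every other source lies in at most one. So $T$ and $T'$ split the four hubs into two pairs.

For a hub $a\in T$, its models give $e_{1a}=-a\Delta_1+O(\varepsilon)$ and $e_{2a}=-2a\Delta+O(\varepsilon)$. Substituting into $e_{2a}(1+\gamma e_{1a})=\lambda e_{1a}$ and dividing by $a$ gives

$$\lambda\Delta_1-2\Delta+2a\gamma\Delta_1\Delta=O(\varepsilon).$$

This holds for two distinct values of $a$, so

$$\lambda\Delta_1-2\Delta=O(\varepsilon),\qquad\gamma\Delta_1\Delta=O(\varepsilon).\tag{D.2}$$

The first relation gives $|\Delta_1|\asymp|\Delta|$. The second then gives $\theta_2-\theta_1=O(\varepsilon/\Delta^2)$. Exchanging the settings gives the same bound for $\theta_2'-\theta_1'$, so $\Delta_1=\Delta+O(\varepsilon/\Delta^2)$. The first relation in (D.2) becomes $(\lambda-2)\Delta=O(\varepsilon/\Delta^2)$. Since $\lambda\le4/3$, we obtain $|\Delta|^3=O(\varepsilon)$. □

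## E PROOF OF THEOREM 5

*Positive exponent.* The better of the estimator in Appendix A.2 and the label mean has risk $O((m^\alpha+k)^{-1})$. For the lower bound, take a pair attaining $\omega(\varepsilon)$ at $\varepsilon=(m^\alpha+k)^{-1/(2\alpha)}\le m^{-1/2}$. It has $\Delta^2\asymp(m^\alpha+k)^{-1}$, so Lemma A.1 gives the matching order. The price is therefore zero for $\alpha=1$ and $\Theta(m)$ for $0<\alpha<1$.

*Exponent zero with local stability.* Let $\overline Y$ be the label mean, and let $\delta$ be as in the definition of local stability. Minimize $\|P-\mu(\widehat\eta)\|$ over settings with $|\widehat\theta_2-\overline Y|\le\delta/2$, and return $1/2$ if there are none. When $|\overline Y-\theta_2|\le\delta/2$, the true setting is feasible and $|\widehat\theta_2-\theta_2|\le\delta$. Local stability then gives $|\widehat\theta_2-\theta_2|\lesssim\|P-\mu\|$. By Hoeffding's inequality, the risk is

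$$O\big(m^{-1}+\exp(-k\delta^2/2)\big),$$

so $k=\lceil2\delta^{-2}\log m\rceil$ is sufficient. Conversely, Lemma A.1 applied to a fixed confounded pair gives risk $\gtrsim\exp(-3k/2)$. Every sufficient budget is thus $\Omega(\log m)$.

*Exponent zero without local stability.* The budget $k=m$ is sufficient. For the converse, let

$$\psi(h)=\min\{\|\mu-\mu'\|:|\Delta|=h\},\qquad0<h\le1/2.$$

This function is semialgebraic, and unbiased settings give $\psi(h)\le h$. So $\psi(h)/h$ has a limit as $h\downarrow0$. A positive limit would imply local stability, so the limit is zero.

For any fixed $H>0$ and all large $m$, we therefore have $\psi(H/\sqrt m)\le m^{-1/2}$. Lemma A.1 gives

$$m\,\mathcal R_{\mathcal C}(m,\infty;k)\ge cH^2\exp(-6H^2k/m).$$

If $\liminf k(m)/m=0$, the left side has limit superior at least $cH^2$ for every $H$. Such a budget is not sufficient.

*All three cases occur.* Theorem 2 supplies the prices zero and $\Theta(m)$. For the logarithmic price, use the program with outputs (B.1) and $\tau^{-1}\xi_1^2-\xi_1$. Compute the second by adding $\tau^{-1}$ copies of $\xi_1^2$ and subtracting $\xi_1$. On input $(\tau,\tau)$, both outputs vanish and all variables have magnitude at most $2\tau$. Lemma B.1(b) gives $\alpha=0$.

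Now suppose that $\|\mu-\mu'\|\le\varepsilon$ and $\Gamma\varepsilon<|\Delta|\le\delta$. For small $\delta$, the input supplied by Lemma B.1(a) has $|\xi_1|\le\tau/2$. Its second output then has magnitude at least $|\xi_1|/2$, so $|\Delta|\asymp|\xi_1|\lesssim\varepsilon$. The collection is locally stable. □
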